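# High Dimensional Data Sharing: Sharp Error Bounds for Every Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constrained least squares in the data sharing model, where each of $G$ linear regressions has a common parameter plus an individual one, structured by arbitrary convex functions. Asiaee, Oymak, Coombes and Banerjee bounded a weighted sum of the errors of this estimator. We bound each error separately, under a weaker geometric condition that is necessary for stable recovery. The error of the common parameter is governed by its own oracle error plus the sample-weighted average of the oracle errors of the groups. For balanced groups this improves the known bound by a factor of at least $\sqrt G$. For Gaussian designs the bound for every individual parameter improves by a factor of at least $G$. For sub-Gaussian designs the same holds outside a small set of groups, and such exceptions do occur. We show that the bound for the common parameter is sharp for this estimator, and minimax optimal for comparable groups with constant incoherence.

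## I. Introduction

A structured vector in $\mathbb R^p$ can be estimated from far fewer than $p$ samples, with an error determined by a Gaussian width. When the population consists of related groups, a single vector is too rigid and separate vectors waste data. The *data sharing* (DS) model lies between the two:
$$y_g=X_g(\beta_0^*+\beta_g^*)+w_g,\qquad g=1,\dots,G. \tag{1}$$
Group $g$ has $n_g$ samples, and $n=\sum_g n_g$. Given convex functions $f_0,\dots,f_G$, the *DS estimator* of [1] is
$$\hat\beta\in\arg\min_\beta\sum_{g=1}^G\|y_g-X_g(\beta_0+\beta_g)\|^2\quad\text{s.t. } f_g(\beta_g)\le f_g(\beta_g^*),\ \ 0\le g\le G. \tag{2}$$
Our goal is to determine the size of each error $\delta_g=\hat\beta_g-\beta_g^*$.

### A. Related Work

The $\ell_1$-penalized version of (2) was studied in [2], [3]. Incoherence between error cones comes from the theory of superposition models [4], [5].

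The closest work is [1], whose main result is the best bound we know for general $f_g$. It assumes a condition called DASHIN, with parameters $\rho,\lambda\le1$. It also needs $n_g\gtrsim\omega_g^2/(\rho\lambda)^2$ for every $g$, where $\omega_g$ is the Gaussian width defined below and $n_0=n$. For unit noise and confidence parameter $\tau$, Theorem 6 of [1] gives
$$\sum_{g=0}^G\sqrt{\frac{n_g}{n}}\|\delta_g\|\lesssim\gamma\,\frac{\max_{g\ge0}\omega_g+\sqrt{\log(G+1)}+\tau}{\rho^2\lambda^2\sqrt n},\qquad\gamma=\max_g\frac n{n_g}\ge G. \tag{3}$$
Its bounds for single parameters keep one term of this sum. They get worse as groups of a fixed size are added.

Later work treats sparse individual parameters with other estimators. Huang et al. [6] obtain task-wise rates, mainly for $n_g\gtrsim p\log p$. Pal et al. [7] analyze alternating hard thresholding. Li and Li [8] find the minimax summed error, and task-wise bounds when most tasks coincide. Fan et al. [9] bound the shared error and the average individual error in autoregressions. For sparse parameters these results can be better than our general bound, but they do not cover general convex structure or the estimator (2).

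We borrow truncation from the small ball method [12], leave-one-out conditioning from work such as [13], and an increment estimate from Schechtman [14]. Our minimax bound combines Wyner's soft covering idea [15] with a test between two mixtures [16].

### B. Notation and Preliminaries

Write $[G]=\{1,\dots,G\}$, $[G_+]=[G]\cup\{0\}$, and $n_{\mathcal S}=\sum_{g\in\mathcal S}n_g$ for $\mathcal S\subseteq[G]$. The matrix $X_0$ and the vector $w_0$ stack all groups. The norm $\|\cdot\|$ is Euclidean, $h$ is a standard Gaussian vector, and $\omega(T)=\mathbb E\sup_{v\in T}\langle h,v\rangle$, with $\omega(\emptyset)=0$. The constants $c,C,K$ depend only on the sub-Gaussian constant $k$ of Definition 1.

The error sets, cones and caps are
$$\mathcal E_g=\{v:f_g(\beta_g^*+v)\le f_g(\beta_g^*)\},\qquad\mathcal C_g=\operatorname{cone}(\mathcal E_g),\qquad\mathcal A_g=\mathcal C_g\cap\mathbb S^{p-1}.$$
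We exclude the trivial case $\mathcal C_0=\{0\}$. Put $\omega_g=1+\omega(\mathcal A_g)$, which bounds the width of the part of $\mathcal C_g$ in the unit ball. For $\tau\ge1$ define
$$\epsilon_g=\min\Big\{1,\frac{\omega_g}{\sqrt{n_g}}\Big\},\qquad\bar\epsilon=\frac{\tau}{\sqrt n}+\epsilon_0+\sum_{g=1}^G\frac{n_g}{n}\epsilon_g. \tag{4}$$
At noise level $\sigma$, the quantity $\sigma\omega_g/\sqrt{n_g}$ is the *oracle error*: the usual bound for $\beta_g^*$ when all other parameters are known.

We use two published facts; see [10] and [11, Ch. 8–9].

**(F1) Talagrand's comparison inequality.** Let $T\ni0$ be a bounded subset of a Euclidean space. Let $(Z_v)_{v\in T}$ be a continuous process with $Z_0=0$ and $\|Z_v-Z_{v'}\|_{\psi_2}\le L\|v-v'\|$. For $t\ge1$, with probability at least $1-2e^{-t^2}$,
$$\sup_{T}|Z_v|\le CL\big(\omega(T)+t\sup_T\|v\|\big).$$

**(F2) Matrix deviation.** Let $X$ have $m$ independent isotropic rows with $\psi_2$-norm at most $k$. Then $Z_v=\|Xv\|-\sqrt m\|v\|$ satisfies the hypothesis of (F1) with $L=C$.

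### C. Our Contributions

- We replace DASHIN by *directional incoherence*, which is weaker and is necessary for stable recovery. It allows a common parameter with no structure at all.
- Under the single sample size condition $\bar\epsilon\le c\rho\lambda$, we prove $\|\delta_0\|\le C\sigma\bar\epsilon/(\rho\lambda^2)$. Neither $\gamma$ nor the largest width appears.
- For Gaussian designs, we bound each individual error by its oracle error plus the bound for $\delta_0$. This holds even if $n_g\ll\omega_0^2$.
- We prove matching lower bounds, both for (2) and for arbitrary estimators.

Table I compares the results. Section II gives a deterministic bound, and Section III verifies its assumption. Section IV contains the main theorem, and Section V the lower bounds.

| Error | Bound in [1] | Theorem 6 below |
|---|---|---|
| Common parameter | $\dfrac{\sqrt G\max(\omega,\omega_0)}{\rho^2\lambda^2\sqrt m}$ | $\dfrac{\omega+\omega_0/\sqrt G}{\rho\lambda^2\sqrt m}$ |
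| Each individual parameter | $\dfrac{G\max(\omega,\omega_0)}{\rho^2\lambda^2\sqrt m}$ | $\dfrac{\omega+\omega_0/\sqrt G}{\rho\lambda^2\sqrt m}$ |

*Table I. Gaussian design and unit noise, with $n_g=m$ and $\omega_g=\omega\ge\sqrt{\log(G+1)}$ for $g\in[G]$.*

## II. The Data Shared Estimator

Problem (2) may have several solutions. We call a solution *least-norm* if no other solution has a smaller $\|\hat\beta_0\|$. Such solutions exist, for instance, when $f_1,\dots,f_G$ are norms and $f_0$ is a norm or a constant.

We use the optimality of each block separately, which lets us eliminate the individual parameters. Define
$$\eta_g=\sup\{\langle w_g,z\rangle:z\in X_g\mathcal C_g,\ \|z\|\le1\}\le\|w_g\|,$$
$$\kappa=\inf\Big\{\frac1n\sum_{g=1}^G\|X_g(u+v_g)\|^2:u\in\mathcal A_0,\ v_g\in\mathcal C_g\Big\}.$$

**Theorem 1.** Every solution of (2) satisfies
$$\|X_g\delta_g\|\le\eta_g+\|X_g\delta_0\|\quad\text{for all } g\in[G], \tag{5}$$
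$$n\kappa\|\delta_0\|^2\le\langle w_0,X_0\delta_0\rangle+\sum_{g=1}^G\eta_g\|X_g\delta_0\|. \tag{6}$$

*Proof.* Put $a_g=X_g\delta_0$, $z_g=X_g\delta_g$ and $e_g=w_g-a_g-z_g$. Shrinking any one $\delta_g$ toward zero preserves feasibility. Hence $\langle e_g,z_g\rangle\ge0$ for each $g$, and $\sum_g\langle e_g,a_g\rangle\ge0$.

Let $\nu_g\le\|a_g\|$ be the norm of the projection of $-a_g$ onto the closure of the convex cone $X_g\mathcal C_g$. Then $\langle-a_g,z_g\rangle\le\nu_g\|z_g\|$, so
$$\|z_g\|^2\le\langle w_g-a_g,z_g\rangle\le(\eta_g+\nu_g)\|z_g\|.$$
This proves (5). It also gives
$$\langle a_g+z_g,a_g\rangle\ge\|a_g\|^2-\nu_g^2-\eta_g\nu_g\ge\operatorname{dist}^2(-a_g,X_g\mathcal C_g)-\eta_g\|a_g\|.$$
Sum over $g$. The left side sums to at most $\langle w_0,X_0\delta_0\rangle$, and the squared distances sum to at least $n\kappa\|\delta_0\|^2$. ∎

## III. Restricted Eigenvalue Condition

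We now bound $\kappa$ from below for random designs.

**Definition 1.** The rows $x_{gi}$ are independent, centered and isotropic, with $\|x_{gi}\|_{\psi_2}\le k$. The noise entries are centered and independent of each other and of the design, with $\|w_{gi}\|_{\psi_2}\le k\sigma$ for some $\sigma>0$.

Let $X$ consist of any fixed $m$ rows, with noise vector $w$. Fix $g\in[G_+]$ and $t\ge1$. There is a constant $K\ge1$ such that, with probability at least $1-Ce^{-t^2}$, for all $v\in\mathcal C_g$,
$$\big|\|Xv\|-\sqrt m\|v\|\big|\le K(\omega_g+t)\|v\|, \tag{7}$$
$$\langle w,Xv\rangle\le K\|w\|(\omega_g+t)\|v\|,\qquad\|w\|\le K\sigma(\sqrt m+t). \tag{8}$$
These follow from (F1) and (F2), from (F1) conditionally on $w$, and from Bernstein's inequality, respectively.

### A. Geometric Condition for Recovery

**Definition 2 (DASHIN [1]).** There is a set $\mathcal I\subseteq[G]$ with $n_{\mathcal I}\ge\rho n$ such that $\|u+v\|\ge\lambda(\|u\|+\|v\|)$ for all $g\in\mathcal I$, $u\in\mathcal C_0$ and $v\in\mathcal C_g$.

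We allow the set of groups to depend on the direction $u$.

**Definition 3 (Directional incoherence).** For $\rho,\lambda\in(0,1]$, the condition DI$(\rho,\lambda)$ holds if for every $u\in\mathcal A_0$ the set
$$\mathcal I(u)=\{g\in[G]:\operatorname{dist}(-u,\mathcal C_g)\ge\lambda\}$$
satisfies $n_{\mathcal I(u)}\ge\rho n$.

DASHIN implies DI with the same parameters.

**Proposition 2.** DI holds for some $\rho,\lambda$ if and only if $\overline{\mathcal C}_0\cap\bigcap_{g\in[G]}(-\overline{\mathcal C}_g)=\{0\}$. If this fails, then for every design and every $M$ there is a noise vector for which some solution has $\|\delta_0\|>M\|w_0\|$.

*Proof.* By compactness, the intersection is trivial exactly when $\inf_{u\in\mathcal A_0}\max_g\operatorname{dist}(-u,\mathcal C_g)>0$. DI makes this infimum positive. Conversely, a positive infimum serves as $\lambda$, with $\rho=\min_gn_g/n$.

If the infimum is zero, choose $u\in\mathcal A_0$ and $v_g\in\mathcal C_g$ with all $\|u+v_g\|$ arbitrarily small. For small $s>0$ the error vector $s(u,v_1,\dots,v_G)$ is feasible. It fits the noise $w_g=sX_g(u+v_g)$ exactly. ∎

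In the next two examples $\mathcal C_0=\mathbb R^p$ is allowed. DASHIN then fails whenever all individual cones are nonzero. Recovery in this situation was observed in the simulations of [1], where it was attributed informally to incoherence among the individual parameters.

**Example 1 (Separated cones).** Let $G\ge2$, and suppose the caps $\mathcal A_1,\dots,\mathcal A_G$ are pairwise at least $60^\circ$ apart. Any direction makes an angle below $30^\circ$ with at most one of them. So DI holds with $\lambda=1/2$ and $\rho=1-\max_{g\in[G]}n_g/n$.

**Example 2 ($\ell_1$-norm).** For $g\in[G]$, let $f_g=\|\cdot\|_1$ and let $\beta_g^*$ have support $S_g$ of size at most $s$. Suppose $\pi_j=\sum_{g:j\in S_g}n_g/n\le1/8$ for every coordinate $j$. Then DI holds with $\rho=1/2$ and $\lambda=1/(7\sqrt s)$.

To see this, take a unit vector $u$ and put $q_j=\operatorname{sgn}(u_j)\max(8\pi_j,|u_j|)$. Then $\langle q,u\rangle\ge1$ and $\langle q,u\rangle\ge8\sum_g\frac{n_g}n\|u_{S_g}\|_1$. By Markov's inequality, groups holding at least half of the samples have $\|u_{S_g}\|_1\le\langle q,u\rangle/4$. For such a group, replace $q$ on $S_g$ by $\operatorname{sgn}(\beta_g^*)$. The result $q'$ is a subgradient of $f_g$ at $\beta_g^*$, with $\langle q',u\rangle\ge1/2$ and $\|q'\|^2\le10s$. Hence $\operatorname{dist}(u,\mathcal C_g)\ge1/(2\sqrt{10s})$.

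### B. Sample Complexity

**Theorem 3.** Assume Definition 1, DI$(\rho,\lambda)$, and
$$\bar\epsilon\le c_0\rho\lambda \tag{9}$$
for a small enough constant $c_0<1$. Then $\kappa\ge c\rho\lambda^2$ with probability at least $1-Ce^{-\tau^2}$.

**Remark 1.** In [1], the inequality $\omega_g/\sqrt{n_g}\lesssim\rho\lambda$ is required of every group. Condition (9) requires it only on average. Some groups may have a single sample, or no structure.

### C. Proof of Theorem 3

By (9), $\epsilon_0=\omega_0/\sqrt n$. Also $n_g\epsilon_g\ge\sqrt{n_g}$ for every $g$. Therefore
$$\sqrt n(\omega_0+\tau)+\sum_{g=1}^G\sqrt{n_g}\le n\bar\epsilon. \tag{10}$$
We first show that the groups in which the design behaves badly hold few samples.

*1) Groups that are degenerate on their own cone.* Let $\mathcal D$ be the set of $g\in[G]$ such that $\|X_gv\|<\sqrt{n_g}/2$ for some $v\in\mathcal A_g$.

**Lemma 4.** (i) If $t\ge1$ and $\sqrt{n_g}\ge2K(\omega_g+t)$, then with probability at least $1-Ce^{-t^2}$,
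$$g\notin\mathcal D,\qquad\|w_g\|\le2K\sigma\sqrt{n_g},\qquad\eta_g\le4K^2\sigma(\omega_g+t).$$
(ii) With probability at least $1-e^{-\tau^2}$,
$$\sigma n_{\mathcal D}+\sum_{g=1}^G\big(\sqrt{n_g}\,\eta_g+\|w_g\|\big)\le C\sigma n\bar\epsilon.$$

*Proof.* Part (i) is immediate from (7) and (8). For (ii), put $m_g=\min(\omega_g,\sqrt{n_g})\ge1$ and
$$U_g=\sqrt{n_g}\,\mathbf 1(g\in\mathcal D)+\frac{\eta_g}\sigma+\frac{\|w_g\|}{\sigma\sqrt{n_g}}.$$
We claim that $\mathbb P(U_g>C(m_g+t))\le Ce^{-t^2}$ for every $t\ge1$. If $\sqrt{n_g}\ge2K(\omega_g+t)$, this follows from (i). Otherwise $\sqrt{n_g}\le2K(m_g+t)$, and it follows from $\eta_g\le\|w_g\|$ and (8).

Thus the variables $(U_g-Cm_g)_+$ are independent with bounded $\psi_2$-norms. Hoeffding's inequality gives
$$\sum_g\sqrt{n_g}U_g\le C\sum_g\sqrt{n_g}\,m_g+C\tau\sqrt n\le Cn\bar\epsilon.\qquad∎$$

*2) Groups that stretch a common direction.*

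**Lemma 5.** For fixed weights $\alpha_g\ge0$, with probability at least $1-2e^{-\tau^2}$,
$$\sup_{u\in\mathcal A_0}\sum_{g=1}^G\alpha_g\big|\|X_gu\|-\sqrt{n_g}\big|\le C\|\alpha\|_1+C\|\alpha\|(\omega_0+\tau).$$

*Proof.* The processes $Z^g_u=\big|\|X_gu\|-\sqrt{n_g}\|u\|\big|$ are independent. By (F2), they satisfy the increment condition with $L=C$, and $\mathbb EZ_u^g\le C\|u\|$. Hence $\sum_g\alpha_g(Z_u^g-\mathbb EZ_u^g)$ satisfies it with $L=C\|\alpha\|$. Apply (F1) on $\mathcal A_0\cup\{0\}$. ∎

Let $\mathcal B(u)=\{g\in[G]:\|X_gu\|>2\sqrt{n_g}\}$. Lemma 5 with $\alpha_g=\sqrt{n_g}$, together with (10), gives $n_{\mathcal B(u)}\le Cn\bar\epsilon$ for all $u\in\mathcal A_0$.

*3) Completing the proof.* Let $\mathcal W=\{g\in[G]:\omega_g^2\le n_g\}$. The other groups hold at most $n\bar\epsilon$ samples. Put $\varphi(s)=\min(s^2,\lambda^2)$ and
$$\Phi(u,v)=\sum_{g\in\mathcal W}\sum_{i=1}^{n_g}\varphi(\langle x_{gi},u+v_g\rangle).$$

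Take $u\in\mathcal A_0$ and $v_g\in\mathcal C_g$. Set $\bar v_g=v_g$ if $\|v_g\|\le8$, and $\bar v_g=0$ otherwise. If $\|v_g\|>8$ and $g\notin\mathcal D\cup\mathcal B(u)$, then
$$\|X_g(u+v_g)\|\ge4\sqrt{n_g}-2\sqrt{n_g}\ge\|X_g(u+\bar v_g)\|.$$
Since $\varphi\le\lambda^2$, the two lemmas give
$$\sum_{g=1}^G\|X_g(u+v_g)\|^2\ge\Phi(u,\bar v)-C\lambda^2n\bar\epsilon. \tag{11}$$

By the Paley–Zygmund inequality, $\mathbb P(|\langle x_{gi},\theta\rangle|\ge\|\theta\|/2)\ge c$ for every $\theta$. For $g\in\mathcal I(u)$ we have $\|u+\bar v_g\|\ge\lambda$. Hence
$$\mathbb E\Phi(u,\bar v)\ge c\lambda^2(\rho-\bar\epsilon)n. \tag{12}$$

Finally, index $\Phi-\mathbb E\Phi$ by $(\sqrt n\,u,(\sqrt{n_g}\,v_g)_{g\in\mathcal W})$, where $u$ and the $v_g$ lie in their cones and have norm at most 8. Since $\varphi$ is $2\lambda$-Lipschitz, the squared $\psi_2$-norm of an increment is at most
$$C\lambda^2\sum_{g\in\mathcal W}n_g\|u-u'+v_g-v_g'\|^2\le2C\lambda^2\Big(n\|u-u'\|^2+\sum_{g\in\mathcal W}n_g\|v_g-v_g'\|^2\Big).$$
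The index set is a product. Its width is at most $8(\sqrt n\,\omega_0+\sum_{\mathcal W}\sqrt{n_g}\,\omega_g)$, and its radius is at most $8\sqrt{2n}$. By (F1), $\sup|\Phi-\mathbb E\Phi|\le C\lambda n\bar\epsilon$ with probability at least $1-2e^{-\tau^2}$.

With (11) and (12), this gives $\kappa\ge c\rho\lambda^2-C\lambda\bar\epsilon$. Now apply (9). ∎

## IV. Parameter-Wise Error Bound

We can now state the main result. Put $\tau_G=\tau+\sqrt{\log(G+1)}$, and let
$$\mathcal G=\{g\in[G]:\sqrt{n_g}\ge2K(\omega_g+\tau_G)\}.$$
These are the groups with enough samples for their own parameter. The definition does not involve $\rho$, $\lambda$ or $\omega_0$.

**Theorem 6.** Assume Definition 1, DI$(\rho,\lambda)$ and (9). With probability at least $1-Ce^{-\tau^2}$, the following statements hold.

**(a)** Every solution of (2) satisfies
$$\|\delta_0\|\le R:=\frac{C\sigma}{\rho\lambda^2}\left(\frac{\omega_0+\tau}{\sqrt n}+\sum_{g=1}^G\frac{n_g}n\min\Big\{1,\frac{\omega_g}{\sqrt{n_g}}\Big\}\right).$$

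**(b)** Every solution satisfies
$$\|\delta_g\|\le C\Big(\sigma\frac{\omega_g+\tau_G}{\sqrt{n_g}}+R\Big) \tag{13}$$
for all $g\in\mathcal G$, except for a set of groups holding at most $\omega_0^2$ samples in total. Moreover,
$$\sum_{g\in\mathcal G}n_g\|\delta_g\|^2\le C\sigma^2\sum_{g\in\mathcal G}(\omega_g+\tau_G)^2+CnR^2. \tag{14}$$

**(c)** Every least-norm solution satisfies (13) for every $g\in\mathcal G$ whose design $X_g$ is standard Gaussian.

**Corollary 7.** If $\mathcal G=[G]$, then on the same event every solution satisfies
$$\sum_{g=0}^G\sqrt{\frac{n_g}n}\|\delta_g\|\le C\sigma\,\frac{G(\max_{g\in[G]}\omega_g+\tau_G)+\sqrt G\,\omega_0}{\rho\lambda^2\sqrt n}.$$

This follows from (a), (14), the Cauchy–Schwarz inequality, and $\sum_{g\in[G]}\sqrt{n_g}\le\sqrt{Gn}$. Since $G\le\gamma$ and $\rho\le1$, it implies (3) for all sub-Gaussian designs.

**Example 3 (Unstructured common parameter).** Take Example 1 with $\mathcal C_0=\mathbb R^p$, Gaussian designs, $n_g=m$, and $\omega_g\le\omega$ for $g\in[G]$, where $\omega^2\ge\log(G+1)$. Fix $\tau$. If $m\gtrsim\omega^2$ and $n\gtrsim p$, then a least-norm solution estimates all $G+1$ parameters with error $O(\sigma\sqrt{p/n}+\sigma\omega/\sqrt m)$. Each group may have far fewer than $p$ samples.

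### A. Proof of Theorem 6

*1) The common parameter.* For $u\in\mathcal A_0$, the bound $\eta_g\le\|w_g\|$ gives
$$\langle w_0,X_0u\rangle+\sum_g\eta_g\|X_gu\|\le\langle w_0,X_0u\rangle+\sum_g\sqrt{n_g}\,\eta_g+\sum_g\|w_g\|\,\big|\|X_gu\|-\sqrt{n_g}\big|.$$
Each term on the right is at most $C\sigma n\bar\epsilon$, uniformly in $u$:

- For the first, use (8) and (10). Here $\|w_0\|\le2K\sigma\sqrt n$ because $\tau\le\sqrt n$.
- For the second, use Lemma 4(ii).
- For the third, condition on the noise and use Lemma 5 with $\alpha_g=\|w_g\|$. Then $\|\alpha\|=\|w_0\|$, and Lemma 4(ii) bounds $\|\alpha\|_1$.

Part (a) now follows from (6) and Theorem 3.

*2) Sub-Gaussian groups.* Apply Lemma 4(i) with $t=\tau_G$ to every $g\in\mathcal G$. The total failure probability is at most $Ce^{-\tau^2}$. By (5),
$$\sqrt{n_g}\|\delta_g\|\le C\sigma(\omega_g+t)+2\|X_g\delta_0\|. \tag{15}$$

For each nonempty $\mathcal S\subseteq\mathcal G$, let $X_{\mathcal S}$ stack the designs of $\mathcal S$. Apply (7) to $X_{\mathcal S}$ and $\mathcal C_0$ with $t=\sqrt{2n_{\mathcal S}}$. This gives
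$$\|X_{\mathcal S}u\|\le K(3\sqrt{n_{\mathcal S}}+\omega_0)\|u\|\qquad\text{for all } u\in\mathcal C_0. \tag{16}$$
Since $n_g\ge\tau_G^2$ on $\mathcal G$, the total failure probability is at most
$$C\sum_{\mathcal S}e^{-2n_{\mathcal S}}\le Ce^{-\tau^2}\prod_{g\in\mathcal G}(1+e^{-n_g})\le Ce^{1-\tau^2}.$$

Take $\mathcal S=\{g\in\mathcal G:\|X_g\delta_0\|>4K\sqrt{n_g}\|\delta_0\|\}$. Then (16) forces $n_{\mathcal S}\le\omega_0^2$, and (15) gives (13) outside $\mathcal S$. For (14), square and sum (15), and use (16) with $\mathcal S=\mathcal G$ and $\omega_0\le\sqrt n$.

*3) Gaussian groups.* When $n_g\ll\omega_0^2$, the common parameter can overfit group $g$, so $\|X_g\delta_0\|$ need not be small. We show that such overfitting acts almost equally in all directions of $\mathbb R^{n_g}$, and therefore barely affects $\delta_g$.

**Lemma 8.** Let $X$ be an $m\times p$ standard Gaussian matrix, $\psi:\mathbb R^p\to\mathbb R$ an $r$-Lipschitz function, $b_0\in\mathbb R^m$ a unit vector, and $1\le t\le\sqrt m$. With probability at least $1-Ce^{-t^2}$, every unit vector $b$ satisfies
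$$|\psi(X^Tb)-\mathbb E\psi(h)|\le C_1r\big(\sqrt m\,\|b-b_0\|+t\big).$$

*Proof.* We bound increments as in [14]. For unit vectors $b,b'$, the vectors $X^T(b+b')$ and $X^T(b-b')$ are independent. Given the first, $\psi(X^Tb)-\psi(X^Tb')$ is an odd, $r$-Lipschitz function of the second. By Gaussian concentration, its $\psi_2$-norm is at most $Cr\|b-b'\|$.

Apply (F1), with tail parameter $\sqrt{2m}$, on each cap $\|b-b_0\|\le2^j/\sqrt m$ for $0\le j\le\lceil\log_2(2\sqrt m)\rceil$. With probability at least $1-Ce^{-m}$, on every such cap,
$$|\psi(X^Tb)-\psi(X^Tb_0)|\le Cr2^j.$$
The smallest cap containing $b$ has $2^j\le1+2\sqrt m\|b-b_0\|$. Gaussian concentration of $\psi(X^Tb_0)$ completes the proof. ∎

**Lemma 9.** Let $X_g$ be standard Gaussian, and fix $r>0$ and $1\le t\le\sqrt{n_g}$. With probability at least $1-Ce^{-t^2}$, every least-norm solution with $\|\delta_0\|\le r$ satisfies, for $z=X_g\delta_g$,
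$$\|z\|^2\le2\langle w_g,z\rangle+C\big(r\sqrt{n_g}\|z\|+r^2n_g+rt\|w_g\|\big).$$

*Proof.* Condition on everything except $X=X_g$. Write $m=n_g$ and $w=w_g=Wb_0$, with $W\ge0$ and $\|b_0\|=1$. Put $A=C_1r\sqrt m$ and $B=C_1rt\le A$.

*Step 1: a nested family that does not depend on $X$.* Consider tuples $\zeta=(u,(v_j)_{j\in[G]\setminus\{g\}},e)$ with $u\in\mathcal E_0$, $\|u\|\le r$, $v_j\in\mathcal E_j$ and $e\in\mathbb R^m$. The *key* of $\zeta$ is the pair $(J(\zeta),\|\beta_0^*+u\|^2)$, where
$$J(\zeta)=\|e\|^2+\sum_{j\in[G]\setminus\{g\}}\|w_j-X_j(u+v_j)\|^2.$$
Order keys lexicographically. Let $\mathcal K(\zeta)$ be the set of tuples whose key is at most that of $\zeta$. Both entries of the key are convex functions, so these sets are convex. They are totally ordered by inclusion and do not depend on $X$.

Put $L\zeta=Xu+e$. Each set $\mathcal K$ in the family is invariant under rotations of $e$. So the support function of $L\mathcal K$ at a unit vector $b$ is $\psi_{\mathcal K}(X^Tb)$, where
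$$\psi_{\mathcal K}(q)=\sup_{\zeta\in\mathcal K}\big(\langle q,u\rangle+\|e\|\big).$$
This function is finite, $r$-Lipschitz, and increasing in $\mathcal K$.

*Step 2: optimality.* A least-norm solution with $\|\delta_0\|\le r$ defines a tuple $\hat\zeta$, in which $e$ is the residual of group $g$. Put $\hat{\mathcal K}=\mathcal K(\hat\zeta)$. Then $w-z=L\hat\zeta\in L\hat{\mathcal K}$. We claim that $w$ is not an interior point of $L\hat{\mathcal K}$.

Suppose it is. Then $\hat{\mathcal K}$ contains two tuples with different $(u,e)$. By strict convexity of $\|e\|^2$ and $\|\beta_0^*+u\|^2$, their midpoint $\zeta'$ has a strictly smaller key than $\hat\zeta$. Since $w$ is interior, $w=L\zeta$ for some $\zeta=s\zeta'+(1-s)\zeta''$ with $0<s<1$ and $\zeta''\in\hat{\mathcal K}$. This $\zeta$ also has a strictly smaller key than $\hat\zeta$.

Because $e=w-Xu$ in $\zeta$, adjoining $v_g=0$ gives a feasible point of (2) with objective $J(\zeta)$. That point has a smaller objective, or the same objective and a smaller $\|\beta_0\|$. This is a contradiction.

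*Step 3: concentration over the whole family.* Put
$$M=\max_{\|b\|=1}\big(\langle w,b\rangle+A\|b-b_0\|\big)+2B.$$
With probability at least $1-Ce^{-t^2}$, for all $\mathcal K$ and all unit $b$,
$$\psi_{\mathcal K}(X^Tb)\le M+A\|b-b_0\|+B\quad\text{if }\mathbb E\psi_{\mathcal K}(h)\le M, \tag{17}$$
$$\psi_{\mathcal K}(X^Tb)\ge M-A\|b-b_0\|-B\quad\text{if }\mathbb E\psi_{\mathcal K}(h)>M. \tag{18}$$
For a single $\mathcal K$ this is Lemma 8. As $\mathcal K$ varies, the sets of matrices violating (17) are open and totally ordered by inclusion. Their union has a countable subcover, so its probability is the supremum of their probabilities. The same argument applies to (18).

*Step 4: conclusion.* The right side of (18) is at least $\langle w,b\rangle+B$. If (18) applied to $\hat{\mathcal K}$, then $w$ would be interior to the convex set $L\hat{\mathcal K}$. So (17) applies to $\hat{\mathcal K}$.

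Write $w-z=\|w-z\|\,b$ with $\|b\|=1$. The triangle inequality gives $W\|b-b_0\|\le2\|z\|$. For every unit $b'$ we have $\langle w,b'\rangle=W-\frac W2\|b'-b_0\|^2$, which bounds $M$. Thus (17) yields
$$\|w-z\|\le W+\Gamma,\qquad\Gamma=\min\Big\{2A,\frac{A^2}{2W}\Big\}+3B+A\|b-b_0\|.$$
Here $\Gamma\le7A$ and $2W\Gamma\le A^2+6BW+4A\|z\|$. Squaring gives
$$\|z\|^2\le2\langle w,z\rangle+4A\|z\|+50A^2+6BW.\qquad∎$$

To prove (c), apply Lemma 9 with $r=R$ and $t=\tau_G$ to each Gaussian group in $\mathcal G$. By Lemma 4(i),
$$\langle w_g,z\rangle\le C\sigma(\omega_g+\tau_G)\|z\|,\qquad R\tau_G\|w_g\|\le C(R^2n_g+\sigma^2\tau_G^2).$$
Hence $\|z\|\le C\sigma(\omega_g+\tau_G)+CR\sqrt{n_g}$. Since $\|z\|\ge\sqrt{n_g}\|\delta_g\|/2$, we obtain (13). ∎

## V. Lower Bounds

In this section the noise entries are $N(0,\sigma^2)$ and $\tau$ is a constant. We specify closed convex constraint sets, and take $f_g$ to be the distance to the $g$th set.

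The first result shows that Theorem 6(a) has the correct dependence on $\rho$, $\lambda$, and the sizes and widths of the groups.

**Proposition 10.** Let the design be standard Gaussian. Take any $n_g,d_g$ with $n_g\ge Cd_g$ and $d_g\ge C\log(G+1)$. Take any nonempty $\mathcal I\subseteq[G]$, put $\rho=n_{\mathcal I}/n$, and let $0<\lambda\le c$. There is an instance with DI$(\rho,\lambda/2)$, $\omega_0\le2$ and $\omega_g\le C\sqrt{d_g}$ such that, with probability at least $0.9$:

(i) every solution satisfies
$$\|\delta_0\|\ge c\sigma\min\Big\{1,\ \frac1{\rho\lambda^2}\sum_{g=1}^G\frac{n_g}n\sqrt{\frac{d_g}{n_g}}\Big\};$$
(ii) if $d_g\ge16\lambda^2n_g$ for all $g\in\mathcal I$, then the noiseless problem has solutions with $\|\delta_0\|$ arbitrarily large.

In (ii), we may take $d_g=16\lambda^2n_g$ on $\mathcal I$ and $d_g\le\rho^2\lambda^2n_g$ elsewhere. Then $\bar\epsilon\le C\rho\lambda$, so condition (9) is also sharp up to a constant.

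The second result shows that the exceptional groups in Theorem 6(b) occur.

**Proposition 11.** Fix $n_1\ge5$ and $M>0$. There are instances with $G=2$, i.i.d. rows, an absolute constant $k$, DI$(1,1/\sqrt2)$, $\omega_1\le2$, and $\bar\epsilon$ arbitrarily small, such that with probability at least $0.9$ every solution has $\|\delta_1\|\ge M\sigma$.

The third result applies to all estimators.

**Theorem 12.** Let the design be standard Gaussian. Take integers $d_0\ge1$ and $d_g\ge128\log(3G)$ for $g\in[G]$, and let $p\ge d_0+\max_{g\in[G]}d_g$. Put
$$\Delta=\frac\sigma8\min_{g\in[G]}\sqrt{d_g/n_g}.$$
There are convex functions $f_g$ and a parameter set $\Theta$ on which $f_g(\beta_g^*)=0$, $\omega_g\le2\sqrt{d_g}$, and DASHIN holds with $\rho=1$, $\lambda=1/11$, such that every estimator $\tilde\beta$ satisfies
$$\sup_\Theta\mathbb P\big(\|\tilde\beta_g-\beta_g^*\|\ge\Delta\big)\ge\tfrac14\quad\text{for each } g\in[G_+],$$
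$$\sup_\Theta\mathbb P\big(\|\tilde\beta_0-\beta_0^*\|\ge c\sigma\sqrt{d_0/n}\big)\ge c.$$

**Remark 2.** Suppose $\rho$ and $\lambda$ are constants and the ratios $d_g/n_g$, $g\in[G]$, are comparable. Then Theorem 6(a) is minimax optimal over structures with these widths. If also $d_0/n\lesssim d_g/n_g$, so is Theorem 6(c). In particular, for general convex structure, adding groups of a fixed size does not produce the rate $\omega_0/\sqrt n$ for the common parameter, even for $G$ exponentially large in $d_g$. This is a high dimensional form of the Neyman–Scott phenomenon [17].

### A. Proof of Proposition 10

Work in $\mathbb R\times\mathbb R\times\mathbb R^q$ with $q\ge Cn$ and $\beta^*=0$. Put $\lambda_g=\lambda\mathbf 1(g\in\mathcal I)$, and take
$$\mathcal E_0=\{(s,0,0):s\in\mathbb R\},\qquad\mathcal E_g=\{(s,\lambda_gs,\xi):\|\xi\|\le s\sqrt{d_g/q}\}.$$
Then $\omega(\mathcal A_g)\le\sqrt2+\sqrt{d_g}$. For $g\in\mathcal I$, both vectors $(\pm1,0,0)$ are at distance at least $\lambda/2$ from $\mathcal E_g$.

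Split the columns as $X_g=(a_g,b_g,Y_g)$. Write $\delta_0=(s_0,0,0)$ and $\delta_g=(s_g,\lambda_gs_g,\xi_g)$. With probability at least $1-C\sum_ge^{-cd_g}\ge0.9$, the following hold for every $g$:

- $\|a_g\|,\|b_g\|\le2\sqrt{n_g}$ and $\|w_g\|\ge\sigma\sqrt{n_g}/2$.
- $|\langle a_g,b_g\rangle|\le\sqrt{n_gd_g}$ and $|\langle w_g,b_g\rangle|\le\sigma\sqrt{n_gd_g}$.
- The $n_g$ singular values of $Y_g$ lie in $[\sqrt q/2,2\sqrt q]$.
- $s_g\le C\sigma\sqrt{d_g/n_g}+4|s_0|$, by (5) and Lemma 4(i) with $t=\sqrt{d_g}$.

For (i), we may assume $|s_0|\le\sigma/512$. Then $s_g\le\sigma/64$. The residual $e_g=w_g-(s_0+s_g)a_g-\lambda_gs_gb_g-Y_g\xi_g$ therefore satisfies
$$\|e_g\|\ge\frac{\sigma\sqrt{n_g}}4,\qquad-\langle e_g,b_g\rangle\le C\sigma\sqrt{n_gd_g}+C\lambda n_g|s_0|.$$

Consider the direction with common block $(-1,0,0)$ and individual blocks $(1,\lambda_g,\xi_g')$, where $\|\xi_g'\|\le\sqrt{d_g/q}$. Moving along it preserves feasibility, so
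$$\sum_g\langle e_g,\lambda_gb_g+Y_g\xi_g'\rangle\le0.$$
Maximizing over the $\xi'_g$ gives
$$\frac\sigma8\sum_g\sqrt{n_gd_g}\le-\lambda\sum_{g\in\mathcal I}\langle e_g,b_g\rangle\le C\lambda\sigma\sum_g\sqrt{n_gd_g}+C\rho\lambda^2n|s_0|.$$
For small $\lambda$ this proves (i).

Under the hypothesis of (ii), each equation $Y_g\xi_g'=-\lambda_gb_g$ has a solution with $\|\xi'_g\|\le4\lambda_g\sqrt{n_g/q}\le\sqrt{d_g/q}$. The corresponding direction leaves all fitted values unchanged. ∎

### B. Proof of Proposition 11

Work in $\mathbb R\times\mathbb R^q\times\mathbb R\times\mathbb R^{36q}$ with $\beta^*=0$. Fix $\theta\in(0,1)$. Each row is
$$(s_bh_1,\ \sqrt2\,b\,h_2,\ h_3,\ h_4),$$
where $(h_1,\dots,h_4)$ is standard Gaussian, $b$ is an independent fair bit, $s_0=\theta$ and $s_1=\sqrt{2-\theta^2}$. This law is centered, isotropic, and sub-Gaussian with an absolute constant.

Let $n_2=\lceil q^{3/2}\rceil$ and $r=\sigma\sqrt{q/n_2}$. Take
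$$\mathcal E_0=\{(0,x,0,0):\|x\|\le r\},\qquad\mathcal E_1=\{(a,0,0,0):a\in\mathbb R\},$$
$$\mathcal E_2=\{(0,x,y,z):\|x\|\le y,\ \|z\|\le y\}.$$
Then DI$(1,1/\sqrt2)$ holds, and $\bar\epsilon\to0$ as $q\to\infty$. All limits below are in probability as $q\to\infty$.

We first show that the optimal loss of group 2 is the same for every $\delta_0\in\mathcal E_0$. Let $\tilde v=(0,\tilde x,\tilde y,\tilde z)$ be the least squares fit of $w_2$ over the cone
$$\mathcal C'=\{(0,x,y,z):\|z\|\le y\}\supseteq\mathcal E_0+\mathcal E_2.$$
With $\xi=X_2^Tw_2/n_2$ and $\Pi$ the projection onto $\mathcal C'$, optimality reads
$$\tilde v=\Pi\big(\xi+(I-X_2^TX_2/n_2)\tilde v\big).$$
Since $p/n_2\to0$, (7) applied to the whole space shows that the operator norm of $I-X_2^TX_2/n_2$ tends to zero. Thus $\|\tilde v-\Pi\xi\|=o(\|\xi\|)$.

Given the bits and the noise, $\xi$ has independent Gaussian entries with variances $(1+o(1))\sigma^2/n_2$. So its four blocks have norms $o(r)$, $(1+o(1))r$, $o(r)$ and $(6+o(1))r$. The projection keeps the second block, and replaces the third by half the sum of that block and the norm of the fourth. Hence $\|\tilde x\|/r\to1$ and $\tilde y/r\to3$. With probability tending to one, $\tilde v-u\in\mathcal E_2$ for every $u\in\mathcal E_0$, which proves the claim.

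In group 1, some row has $b=0$ with probability at least $31/32$. The fit on such rows does not depend on $\delta_0$. Let $\tilde a$ be the least squares coefficient of the first covariate on these rows alone. Since $r\sqrt q\to\infty$ with $n_1$ fixed, with probability tending to one some $u\in\mathcal E_0$ fits the residuals left by $\tilde a$ on all rows with $b=1$.

Every solution then has $\delta_1=(\tilde a,0,0,0)$. The variable $\theta\tilde a$ is almost surely nonzero, and its law depends on neither $\theta$ nor $q$. Choose $\theta$ small, and then $q$ large. ∎

### C. Proof of Theorem 12

Let $V$ be the span of the first $d_0$ coordinates, and fix a unit vector $u_0\in V$.

*1) Two sets that are far apart but hard to distinguish.* Fix $g\in[G]$, and put $d=d_g$ and $N=\lceil e^{d/32}\rceil$. Draw two lists $\mathcal Z_g^+,\mathcal Z_g^-$, each of $N$ independent uniform points of $\{\pm d^{-1/2}\}^d$, placed in $V^\perp$. By Hoeffding's inequality, with probability at least $1-N^2e^{-d/8}>3/4$,
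$$\langle z,z'\rangle\le1/2\qquad\text{for all } z\in\mathcal Z_g^+,\ z'\in\mathcal Z_g^-. \tag{19}$$

Let $P_z$ be the law of $(X_g,y_g)$ when the regression vector is $\Delta z$. Let $\ell_z$ be its density with respect to the law $P_0$ under which $y_g\sim N(0,(\sigma^2+\Delta^2)I)$ is independent of $X_g$. Under $P_z$, each pair $(\langle x_{gi},z\rangle,y_{gi})$ is bivariate normal with squared correlation $\Delta^2/(\sigma^2+\Delta^2)$. Therefore
$$\mathbb E_0\ell_z^2=(1+\Delta^2/\sigma^2)^{n_g}\le e^{d/64}.$$

Let $\ell^\pm$ be the average of $\ell_z$ over $\mathcal Z_g^\pm$. The mean of $\mathbb E_0(\ell^+-\ell^-)^2$ over the lists is at most $2e^{d/64}/N\le2e^{-d/64}$. By Markov's inequality, we can fix lists satisfying (19) and $\mathbb E_0(\ell^+-\ell^-)^2\le8e^{-d/64}$. The two mixtures are then within total variation distance $\sqrt2e^{-d/128}\le1/(2G)$.

*2) The parameter set.* Let $\Theta$ consist of all parameters with $\beta_0^*\in V$ and
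$$\beta_g^*\in\{\Delta(\chi u_0+z):\chi=\pm1,\ z\in\mathcal Z_g^\chi\}.$$
The constraint sets are $V$ and the convex hulls of these finite sets. Counting dimensions gives $\omega_g\le2\sqrt{d_g}$.

At $\beta_g^*=\Delta(\chi u_0+z)$, the cone $\mathcal C_g$ is generated by the vectors $v=(\chi'-\chi)u_0+z'-z$. By (19), each satisfies $|\langle v,u_0\rangle|\le-4\langle v,z\rangle$. This inequality extends to the whole cone.

Let $v'$ be the component of $v\in\mathcal C_g$ in $V^\perp$. For $u\in V$ we get $\|v\|\le5\|v'\|\le5\|u+v\|$. Hence $\|u\|+\|v\|\le11\|u+v\|$, which is DASHIN.

*3) The test.* Under hypothesis $\chi=\pm1$, set $\beta_0^*=-\chi\Delta u_0$ and $\beta_g^*=\Delta(\chi u_0+z_g)$, with $z_g$ independent and uniform on $\mathcal Z_g^\chi$. Group $g$ then has regression vector $\Delta z_g$. So the two laws of the full data are within total variation distance $1/2$, and every test errs with probability at least $1/4$ under one of them.

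An estimate of any $\beta_g^*$, $g\in[G_+]$, with error below $\Delta$ reveals $\chi$ through its inner product with $u_0$. This proves the first bound.

For the second bound, fix the individual parameters. What remains is a $d_0$-dimensional regression with Kullback–Leibler divergence $n\|\beta_0-\beta_0'\|^2/(2\sigma^2)$. The claim is the classical Le Cam–Fano bound [16, Ch. 2]. ∎

## VI. Conclusion

We bounded the error of each parameter of the DS estimator for arbitrary convex structure, under a geometric condition that is necessary for stable recovery. One sample-weighted average of widths governs both the sample complexity and the error of the common parameter. Each individual parameter adds only its own oracle error. This holds for every sufficiently sampled group under a Gaussian design, and can fail for a few groups otherwise. The dependence on $\rho$ and $\lambda$ is sharp for this estimator. Our minimax statement covers constant $\rho$ and $\lambda$ and comparable ratios $\omega_g^2/n_g$.
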